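\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tg}{\tilde{\mathbf{g}}}
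\newcommand{\thh}{\tilde{\mathbf{h}}}
\newcommand{\tU}{\tilde{\mathbf{U}}}
\newcommand{\Pp}{\mathbf{P}_1^\perp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{Blind Deconvolution on Graphs: A Short Proof and a Sharp Condition for Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ye and Mateos stated that a linear program recovers an invertible graph filter from its responses to Bernoulli-Gaussian inputs, provided the inverse frequency response is close enough to flat. We give a short, self-contained proof of this guarantee in corrected form. A correction is unavoidable, because the theorem is false as printed: on a graph with $N$ nodes its recovery radius lacks a factor $1/N$, and one of its parameters cannot be chosen freely. We show that the asserted conclusion holds if and only if a deterministic ratio $\tau$ is below one. The proof therefore covers every instance in which the conclusion is true. It rests on one matrix inequality and one exponential moment bound, both proved in full. The corrected theorem follows in a few lines, with explicit constants and a larger recovery radius that cannot be improved in general.
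\end{abstract}

\end{frontmatter}

\section{Introduction}\label{S:intro}

Opinions, infections and temperatures that spread over a network can be recorded as vectors indexed by the nodes of a graph. Graph signal processing describes linear spreading mechanisms by graph filters, that is, by polynomials in a matrix that encodes the edges~\cite{ortega}. When the filter is unknown, finding the few nodes at which the process started is a blind deconvolution problem.

\medskip\noindent\textbf{Problem description.} We are given $P$ outputs of one unknown invertible filter on a known graph with $N$ nodes. The inputs are unknown and sparse. The estimator under study searches for the inverse filter that makes the reconstructed inputs smallest in $\ell_1$ norm, subject to one linear constraint. We ask when the true inverse filter is its only solution, and how simply this can be proved.

\medskip\noindent\textbf{Related work and contributions.} Blind identification of graph filters was approached by matrix lifting in~\cite{segarra}. The linear program considered here was proposed in~\cite{eusipco}, following the method of Wang and Chi for circulant filters~\cite{wangchi}. Its exact recovery guarantee is the main theorem of Ye and Mateos~\cite[Theorem 1]{ym}, and the only argument for it that we know is theirs. That argument uses five lemmas, two propositions and tail estimates from~\cite{matousek}. Moreover, its concentration bounds treat one fixed perturbation of the filter, whereas uniqueness concerns all perturbations at once.

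The printed theorem cannot be proved, since it has counterexamples (Section~\ref{ss:counter}). A later letter by the same authors~\cite{letter} restates it with a radius smaller by a factor $N$. That change is needed, but the restated version is also false. What we prove is the following. Theorem~\ref{thm:main} gives a necessary and sufficient condition for the asserted conclusion. Theorem~\ref{thm:spectral} deduces the statement of~\cite{ym} for connected graphs, with the factor $1/N$ restored and with its parameter $\sigma_4$ subject to the inequality that the argument in~\cite{ym} uses. Both are stated in Section~\ref{S:guarantees}. Section~\ref{S:examples} gives the examples, Section~\ref{S:conclusion} concludes, and the proofs are in the appendices.

The simplification comes from keeping the directional derivative of the cost in one piece. In~\cite{ym} it is bounded by three random sums, each with its own tail analysis. But each summand of the derivative is $\ell$, $-\ell$ or $|\ell|$ for a linear form $\ell$, and after symmetrization all three may be replaced by $\ell$. A single moment generating function then controls every perturbation simultaneously.

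Several ingredients are borrowed. The change of variable, the use of the off-diagonal part of a filter, and identity~\eqref{eq:frob} come from~\cite{ym}. Symmetrization and contraction over the $\ell_1$ ball were used by Adamczak~\cite{adamczak} for sparse dictionary recovery, and our replacement step is an easy case of Talagrand's contraction principle~\cite[Theorem 4.12]{lt}. Sharp thresholds expressed through expected $\ell_1$ norms appear in the work of Wu and Yu on dictionary learning~\cite{wuyu} and of Sun and Donoho on time series deconvolution~\cite{sundonoho}. Our ratio $\tau$ is their analogue for graphs. None of these results is invoked in the proofs.

\medskip\noindent\emph{Notation:} The entrywise product is $\circ$, and $\|\bA\|_{1,1}:=\sum_{i,j}|A_{ij}|$. We write $\|\cdot\|_F$ for the Frobenius norm and $\sigma_{\max}$ for the largest singular value. The all-ones vector is $\one$, the standard basis vectors are $\be_i$, and $\Pp:=\bI-\one\one^\top/N$. Logarithms are natural.

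\section{Preliminaries and Problem Statement}\label{S:prelim}

This section fixes the model and records the statement to be examined.

\subsection{Graph filters and the convex relaxation}

Let $N\geq2$. A graph-shift operator (GSO) is a symmetric matrix $\bS\in\R^{N\times N}$ whose off-diagonal entries vanish outside the edges of the graph. Fix a decomposition $\bS=\bV\boldsymbol{\Lambda}\bV^\top$ with $\bV$ orthogonal and $\boldsymbol{\Lambda}$ diagonal. The filter with frequency response $\bu\in\R^N$ is $\cP(\bu):=\bV\diag(\bu)\bV^\top$. Setting its diagonal to zero gives the matrix $\cM(\bu)$. Define
\[
\tU:=(\bV\circ\bV)\Pp,\qquad \rho:=\sqrt{1-\sigma_{\max}^2(\tU)}.
\]
If $\bb=\Pp\bu$, then $\cM(\bu)=\cM(\bb)$, the diagonal of $\cP(\bb)$ is $\tU\bb$, and $\|\cP(\bb)\|_F=\|\bb\|_2$. Hence $\sigma_{\max}(\tU)\leq1$ and
\begin{equation}\label{eq:frob}
\|\cM(\bu)\|_F^2=\|\bb\|_2^2-\|\tU\bb\|_2^2\geq\rho^2\|\bb\|_2^2 .
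\end{equation}
In particular, $\rho=0$ exactly when $\cP(\bb)$ is diagonal for some nonzero $\bb\perp\one$. A diagonal matrix commuting with $\bS$ has equal $i$th and $j$th diagonal entries whenever $S_{ij}\neq0$. So $\rho>0$ if the nonzero off-diagonal entries of $\bS$ form a connected graph.

\begin{definition}[Bernoulli-Gaussian model]
Let $\theta\in(0,1)$. The input matrix $\bX_0=[\bx_1,\ldots,\bx_P]\in\R^{N\times P}$ has entries $X_{ip}=\Omega_{ip}\gamma_{ip}/\sqrt\theta$. Here the $\Omega_{ip}$ are Bernoulli$(\theta)$, the $\gamma_{ip}$ are standard normal, and all of them are independent.
\end{definition}

We write $\bx$ for a generic column and $\mu:=\E|X_{ip}|=\sqrt{2\theta/\pi}$. The data are $\bY=\cP(\thh_0)\bX_0$, where $\thh_0$ has no zero entry. Let $\tg_0$ be the entrywise reciprocal of $\thh_0$, so that $\cP(\tg_0)\bY=\bX_0$. Given $\br\in\R^N$ with $c:=\br^\top\tg_0\neq0$, the estimator solves
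\begin{equation}\label{eq:lp}
\min_{\tg\in\R^N}\ \|\cP(\tg)\bY\|_{1,1}\quad\text{subject to}\quad\br^\top\tg=c.
\end{equation}
\emph{Exact recovery} is the event that $\tg_0$ is the only minimizer. Finally, put $\bar\br:=\br\circ\tg_0$ and $\bd:=\Pp\bar\br$.

\subsection{The recovery statement}

In this notation, \cite[Theorem 1]{ym} reads as follows.

\begin{claim}
Take $\theta\in(0,0.324]$ and $\delta\in(0,1)$, and parameters
\[
0<\sigma_1\leq\tfrac{\sqrt\pi}{2}\theta^{3/2},\qquad 0<\sigma_2\leq\tfrac{\sqrt\pi}{2}\theta,\qquad\sigma_3>0,\qquad0<\sigma_4<1,
\]
whose minimum is $\sigma_m$. Suppose that
\begin{equation}\label{eq:printed}
\|\bd\|_2\leq c\,d_0,\qquad d_0:=\frac{\rho\,[(1-\sigma_1)-2\theta(1+\sigma_2)](1-\sigma_4)}{(1+\sigma_3)\sqrt\theta}.
\end{equation}
Then exact recovery has probability at least $1-\delta$ whenever $P\geq C'\sigma_m^{-2}\log(4/\delta)$, for some $C'$ independent of $P$, $\sigma_m$ and $\delta$.
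\end{claim}

The restatement in~\cite{letter} takes $\br=\one$ and $c=N$, and assumes $\|\bd\|_2\leq d_0$.

\section{Recovery Guarantees}\label{S:guarantees}

We first determine when the conclusion of the Claim holds. We then turn the answer into a condition of the form~\eqref{eq:printed}.

\subsection{Exact recovery conditions}

Every $\tg$ can be written uniquely as $\tg_0\circ(\one+\bu)$. It is feasible for~\eqref{eq:lp} exactly when $\bar\br^\top\bu=0$, in which case we also call $\bu$ feasible. Define
\begin{equation}\label{eq:tau}
\varphi(\bu):=\frac{\E\|\cM(\bu)\bx\|_1}{\mu},\qquad
\tau:=\max_{\bu\neq\zero,\ \bar\br^\top\bu=0}\ \frac{|\one^\top\bu|}{(1-\theta)\varphi(\bu)}.
\end{equation}
The numerator measures how much a perturbation can shrink the true sources on average. The denominator measures what it leaks onto the inactive nodes.

Since $\bar\br^\top\one=c\neq0$, a nonzero feasible $\bu$ has $\Pp\bu\neq\zero$. If $\rho>0$, then~\eqref{eq:frob} gives $\varphi(\bu)>0$, and the maximum exists by homogeneity and compactness. If $\rho=0$, we set $\tau:=\infty$.

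\begin{theorem}[Exact recovery]\label{thm:main}
Let $\theta,\delta\in(0,1)$.

\smallskip\noindent(a) If $\tau<1$, then exact recovery has probability at least $1-\delta$ whenever
\begin{equation}\label{eq:samples}
P\geq\frac{36\pi N}{\theta^2(1-\theta)^2\rho^2(1-\tau)^2}\,\log\frac{2N^2}{\delta}.
\end{equation}
(b) If $\tau\geq1$, then $\limsup_{P\to\infty}\Pr[\text{exact recovery}]\leq1/2$.
\end{theorem}
\begin{proof}
See \ref{app:main}.
\end{proof}

For $N\geq2$ we have
\begin{equation}\label{eq:logs}
\log(2N^2/\delta)\leq3\log N+\log(1/\delta)\leq2.2\,(\log N)\log(4/\delta).
\end{equation}
As $\sigma_m<1$, part (a) gives the conclusion of the Claim whenever $\tau<1$, with $C'$ independent of $P$, $\sigma_m$ and $\delta$. When $\tau\geq1$, part (b) shows that no $C'$ works for any $\delta<1/2$. Thus Theorem~\ref{thm:main} proves the Claim in every instance in which it is true. It also shows that the case $\rho=0$, which~\eqref{eq:printed} allows when $\bd=\zero$, must be excluded.

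\subsection{Recovery under a spectral condition}

Call $\sigma_4\in(0,1)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\E|\bmm^\top\bx|\geq(1-\sigma_4)\sqrt{2/\pi}\,\|\bmm\|_2\quad\text{for every row $\bmm^\top$ of every $\cM(\bu)$.}
\end{equation}
The Claim leaves $\sigma_4$ free, but the argument in~\cite[Appendix A]{ym} selects it so that this inequality holds. By~\eqref{eq:jensen} below, every $\sigma_4\in[1-\sqrt\theta,1)$ is admissible on every graph.

\begin{theorem}[Corrected form of the Claim]\label{thm:spectral}
Let $\rho>0$ and $\theta\in(0,1)$, and let $\sigma_4$ be admissible. Then
\begin{equation}\label{eq:taubound}
\tau\leq\frac{N\sqrt\theta\,\|\bd\|_2}{\sqrt2\,|c|\,\rho\,(1-\theta)(1-\sigma_4)}.
\end{equation}
If moreover the parameters lie in the ranges of the Claim and
\begin{equation}\label{eq:corrected}
\|\bd\|_2\leq\frac{|c|}{N}\,d_0,
\end{equation}
then the conclusion of the Claim holds with $C'=7000\,\rho^{-2}N\log N$.
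\end{theorem}
\begin{proof}
See \ref{app:spectral}.
\end{proof}

Bound~\eqref{eq:taubound} gives $\tau<1$ within a radius more than $\sqrt2$ times that in~\eqref{eq:corrected}, and it does not need $\theta\leq0.324$. For example, the choice $\sigma_4=1-\sqrt\theta$ shows that
\begin{equation}\label{eq:clean}
\|\bd\|_2<\sqrt2\,(1-\theta)\,\rho\,\frac{|c|}{N}
\end{equation}
implies $\tau<1$ for every $\theta\in(0,1)$.

\section{Analytical Examples}\label{S:examples}

These examples show that the corrections are necessary and that~\eqref{eq:clean} is tight. The proofs of the theorems do not use them.

\subsection{Failure of the printed condition}\label{ss:counter}

\begin{example}[$\sigma_4$ cannot be free]\label{ex:free}
Take any GSO with distinct eigenvalues and $\rho>0$, so that every $\cP(\bu)$ is a polynomial in $\bS$. Let $\br=\one$ and $\tg_0=[N^2,-N,\ldots,-N]^\top$. Then $c=N$, and $\tg=\one$ is feasible. All entries of $\thh_0$ have modulus at most $1/N$, so the cost of $\tg=\one$ is
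\[
\|\bY\|_{1,1}\leq\sqrt N\sum_p\|\cP(\thh_0)\bx_p\|_2\leq N^{-1/2}\|\bX_0\|_{1,1}.
\]
The cost of $\tg_0$ is $\|\bX_0\|_{1,1}$. Exact recovery therefore fails for every $P$ and every $\bX_0$. Yet with $\sigma_3=1$ and $\sigma_4=1/2$ we have $d_0\to\infty$ as $\theta\to0$. For small $\theta$, both~\eqref{eq:printed} and the condition in~\cite{letter} hold.
\end{example}

Supposing that the sparse problem is identifiable, as is done in~\cite[Section 4.1]{ym}, does not remove this example. Identifiability depends only on $\bV$ and $\bX_0$, and the failure occurs for all $\bX_0$.

\begin{example}[The factor $1/N$ cannot be omitted]
Let $\bS=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, for which $\rho=1$. Take $\br=\one$ and $\cP(\tg_0)=\bI+\frac54\bS$. Then $\tg_0=[\frac94,-\frac14]^\top$, $c=2$ and $\|\bd\|_2=\frac54\sqrt2<1.77$. Choose $\theta=0.04$, $\sigma_1=\sigma_2=\sigma_3=0.005$ and the admissible value $\sigma_4=0.8$. This gives $c\,d_0=2(0.9146/1.005)>1.82$, so~\eqref{eq:printed} holds. However, the filter $\bI+\frac45\bS=\frac45\bS\,\cP(\tg_0)$ is feasible and has cost $\frac45\|\bX_0\|_{1,1}$. Again exact recovery never occurs.
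\end{example}

The factor is lost near the end of~\cite[Appendix A]{ym}. There, for a perturbation $a\one+\bb$ with $\bb\perp\one$, the sum of the entries is evaluated as $a$ instead of $Na$.

\subsection{Tightness and dependence on the graph size}

Let $n$ be a power of two, $1\leq k\leq n$, and $N=n+k$. Put $\mathbf v_j:=(\be_{2j-1}-\be_{2j})/\sqrt2$ for $j\leq k$. Let $\mathbf B\in\R^{N\times n}$ have the columns $(\be_{2j-1}+\be_{2j})/\sqrt2$ for $j\leq k$ and $\be_i$ for $i>2k$. Let $\mathbf Q$ be an $n\times n$ orthogonal matrix with entries $\pm1/\sqrt n$. Then $\bV:=[\mathbf v_1,\ldots,\mathbf v_k,\mathbf B\mathbf Q]$ is orthogonal, and any choice of distinct eigenvalues makes it the eigenbasis of a GSO.

\begin{example}[The radius in~\eqref{eq:clean} is optimal]
Take $k=1$ and $\bb=\Pp\be_1$. The matrix $\cM(\bb)$ has two nonzero entries, both $-1/2$. So $\varphi(\bb)=1$ and $\|\cM(\bb)\|_F^2=1/2$. The last $n$ columns of $\bV\circ\bV$ coincide, so $\tU$ vanishes on the orthogonal complement of $\bb$. Thus~\eqref{eq:frob} is an equality at $\bb$, which gives $\|\bb\|_2=1/(\sqrt2\rho)$.

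Now let $\bd$ be a multiple of $\bb$. The feasible vector $\bu=\bb-(\bd^\top\bb/c)\one$ has $\varphi(\bu)=1$ and $|\one^\top\bu|=N\|\bd\|_2/(\sqrt2\rho|c|)$. Hence $\tau\geq1$ as soon as~\eqref{eq:clean} fails. This holds for every $\theta$ and for arbitrarily large $N$.
\end{example}

\begin{example}[$C'$ must grow with $N$]\label{ex:size}
Take $k=n$ and $\br=\tg_0=\one$, so that $\bd=\zero$. For $\bb\perp\one$, entries $2j-1$ and $2j$ of $\tU\bb$ both equal $(b_j-\bar b)/2$, where $\bar b$ is the mean of $b_1,\ldots,b_n$. Therefore $\rho^2\geq1/2$.

Rows $2j-1$ and $2j$ of $\bX_0$ both vanish with probability $(1-\theta)^{2P}$, independently over $j$. If this happens for two indices $j\neq l$, then $\bu=\be_j-\be_l$ is feasible and $\cP(\bu)\bX_0=\zero$, so exact recovery fails. For fixed $P$ and $\theta$, the probability of failure thus tends to one as $N\to\infty$.
\end{example}

\section{Concluding Summary and Future Work}\label{S:conclusion}

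The conclusion of the exact recovery theorem in~\cite{ym} holds precisely when $\tau<1$. Two elementary lemmas establish sufficiency, and the corrected spectral condition then follows from the Cauchy--Schwarz inequality. Example~\ref{ex:size} shows that the sample size has to grow with $N$, but we do not claim that the rate $N\log N$ is optimal. We have not treated the stability bounds in~\cite{ym,letter}. They assume the conditions refuted in Example~\ref{ex:free}, and it would be natural to rederive them under $\tau<1$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $\tg=\tg_0\circ(\one+\bu)$ we have $\cP(\tg)\bY=(\bI+\cP(\bu))\bX_0$. Exact recovery therefore means that $\|(\bI+\cP(\bu))\bX_0\|_{1,1}>\|\bX_0\|_{1,1}$ for all feasible $\bu\neq\zero$.

Let $\psi_t(s):=\sign(t)s$ for $t\neq0$, and $\psi_0(s):=|s|$. Then $|t+s|\geq|t|+\psi_t(s)$, with equality if $t=0$ or $|s|\leq|t|$. For $\bA\in\R^{N\times N}$ with rows $\ba_i^\top$, summing over entries gives
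\begin{equation}\label{eq:firstorder}
\|(\bI+\bA)\bX_0\|_{1,1}-\|\bX_0\|_{1,1}\geq\sum_{p=1}^PD(\bA,\bx_p),\qquad
D(\bA,\bx):=\sum_{i=1}^N\psi_{x_i}(\ba_i^\top\bx).
\end{equation}
For each fixed $\bX_0$, equality holds for all sufficiently small $\bA$.

Let $\bA=\cP(\bu)$, and let $\bmm_i^\top$ be the rows of $\cM(\bu)$. The $i$th term of $D(\bA,\bx)$ equals $A_{ii}|x_i|+\psi_{x_i}(\bmm_i^\top\bx)$. The variable $\bmm_i^\top\bx$ is centered and independent of $x_i$, so this term has mean $\mu A_{ii}+(1-\theta)\E|\bmm_i^\top\bx|$. The trace of $\cP(\bu)$ is $\one^\top\bu$, and hence
\begin{equation}\label{eq:mean}
\E D(\cP(\bu),\bx)=\mu\left[\one^\top\bu+(1-\theta)\varphi(\bu)\right].
\end{equation}
The first lemma bounds $\varphi$ from below. The second compares the sum in~\eqref{eq:firstorder} with its mean.

\begin{lemma}\label{lem:matrix}
For every $\bu\in\R^N$, we have $\varphi(\bu)\geq\sum_i\|\bmm_i\|_2\geq\sqrt2\,\rho\,\|\Pp\bu\|_2$.
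\end{lemma}

\begin{lemma}\label{lem:uniform}
Let $\eta>0$. With probability at least $1-2N^2e^{-\theta^2\eta^2P/(4\pi)}$, all $\bA\in\R^{N\times N}$ simultaneously satisfy
\[
\frac1P\sum_{p=1}^PD(\bA,\bx_p)\geq\E D(\bA,\bx)-\mu\eta\|\bA\|_{1,1}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:matrix}.} Given the Bernoulli pattern $\boldsymbol\omega$ of $\bx$, the variable $\bmm^\top\bx$ is centered Gaussian with variance $\|\bmm\circ\boldsymbol\omega\|_2^2/\theta$. By Jensen's inequality, every $\bmm\in\R^N$ satisfies
\begin{equation}\label{eq:jensen}
\E|\bmm^\top\bx|=\sqrt{\tfrac{2}{\pi\theta}}\,\E\|\bmm\circ\boldsymbol\omega\|_2\geq\sqrt{\tfrac{2}{\pi\theta}}\,\|\theta\bmm\|_2=\mu\|\bmm\|_2.
\end{equation}
This is the first inequality. For the second, let $F:=\|\cM(\bu)\|_F$. Row $i$ and column $i$ of $\cM(\bu)$ have equal norms and meet in a zero entry, so $2\|\bmm_i\|_2^2\leq F^2$. Thus $F^2=\sum_i\|\bmm_i\|_2^2\leq(F/\sqrt2)\sum_i\|\bmm_i\|_2$. It follows that $\sum_i\|\bmm_i\|_2\geq\sqrt2F$, and~\eqref{eq:frob} finishes the proof.\hfill$\blacksquare$

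\medskip\noindent\textbf{Proof of Lemma~\ref{lem:uniform}.} Fix $i$ and $\lambda>0$, and write $f_{\ba}(\bx):=\psi_{x_i}(\ba^\top\bx)$. All suprema below are over $\|\ba\|_1\leq1$. Take independent uniform signs $\varepsilon_p$ and independent copies $\bx_p'$ of the columns, and set
\[
Z:=\sup_{\ba}\sum_p\bigl[\E f_{\ba}(\bx)-f_{\ba}(\bx_p)\bigr],\qquad
R:=\sup_{\ba}\sum_p\varepsilon_pf_{\ba}(\bx_p).
\]
Then
\[
\E e^{\lambda Z}\leq\E\exp\Bigl(\lambda\sup_{\ba}\sum_p\varepsilon_p\bigl[f_{\ba}(\bx_p')-f_{\ba}(\bx_p)\bigr]\Bigr)\leq\E e^{2\lambda R}.
\]
The first step uses Jensen's inequality and the exchangeability of $\bx_p$ and $\bx_p'$. The second is Cauchy--Schwarz, since the supremum is at most a sum of two variables distributed as $R$.

Next, replacing one term $f_{\ba}(\bx_p)$ in $R$ by $\ell(\ba):=\ba^\top\bx_p$ cannot decrease $\E e^{2\lambda R}$. To see this, condition on everything except $\varepsilon_p$. Let $K(\ba)$ be the sum of the other terms, and put $q_\pm:=\sup(K\pm\ell)$. After the replacement, the two equally likely values of the supremum are $q_+$ and $q_-$. Before it, they are the same two numbers if $X_{ip}\neq0$. If $X_{ip}=0$, they are
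\[
\sup(K+|\ell|)=\max(q_+,q_-)\qquad\text{and}\qquad\sup(K-|\ell|)\leq\min(q_+,q_-).
\]
The form of $K$ plays no role, so we may replace the terms for $p=1,\ldots,P$ in turn. This changes $R$ into $\|\sum_p\varepsilon_p\bx_p\|_\infty$, the largest of the $2N$ sums $\pm\sum_p\varepsilon_pX_{jp}$. Since $\E e^{\pm2\lambda X_{jp}}=1-\theta+\theta e^{2\lambda^2/\theta}\leq e^{2\lambda^2/\theta}$, we obtain
\[
\E e^{\lambda Z}\leq2Ne^{2\lambda^2P/\theta}.
\]
Markov's inequality with $\lambda=\theta\mu\eta/4$ now gives
\[
\Pr[Z>\mu\eta P]\leq2Ne^{-\theta\mu^2\eta^2P/8}=2Ne^{-\theta^2\eta^2P/(4\pi)}.
\]
If $Z\leq\mu\eta P$, then positive homogeneity yields $\frac1P\sum_pf_{\ba}(\bx_p)\geq\E f_{\ba}(\bx)-\mu\eta\|\ba\|_1$ for all $\ba\in\R^N$. Take a union bound over $i$ and sum over the rows of $\bA$.\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.} (a) Put $\eta:=(1-\tau)(1-\theta)\rho/(3\sqrt N)$. By~\eqref{eq:samples}, the event in Lemma~\ref{lem:uniform} has probability at least $1-\delta$. Assume that it occurs.

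Let $\bu\neq\zero$ be feasible and $\bb:=\Pp\bu$. Then $\varphi(\bu)>0$ and $|\one^\top\bu|\leq\tau(1-\theta)\varphi(\bu)<\varphi(\bu)$. The diagonal of $\cP(\bu)$ is $(\one^\top\bu/N)\one+\tU\bb$, so Lemma~\ref{lem:matrix} and $\rho\leq1$ give
\[
\|\cP(\bu)\|_{1,1}\leq|\one^\top\bu|+\sqrt N\|\bb\|_2+\sqrt N\sum_i\|\bmm_i\|_2<\frac{3\sqrt N}{\rho}\,\varphi(\bu).
\]
Combining this with~\eqref{eq:firstorder}, \eqref{eq:mean} and Lemma~\ref{lem:uniform}, we find
\[
\frac{\|(\bI+\cP(\bu))\bX_0\|_{1,1}-\|\bX_0\|_{1,1}}{\mu P}\geq(1-\tau)(1-\theta)\varphi(\bu)-\eta\|\cP(\bu)\|_{1,1}>0.
\]

(b) There is a feasible $\bu\neq\zero$ with $|\one^\top\bu|\geq(1-\theta)\varphi(\bu)$. If $\rho>0$, take a maximizer in~\eqref{eq:tau}. If $\rho=0$, take $\bu=\bb-(\bar\br^\top\bb/c)\one$, where $\bb\perp\one$ is nonzero and $\cM(\bb)=\zero$. Choose the sign of $\bu$ so that $\one^\top\bu\leq0$.

By~\eqref{eq:mean}, the i.i.d.\ variables $D(\cP(\bu),\bx_p)$ have nonpositive mean, and their variance is finite. Exact recovery forces their sum to be positive, by the equality case of~\eqref{eq:firstorder} with $\bA=s\cP(\bu)$ and small $s>0$. Their centered sum must then be positive too. The probability of this is zero if the variance vanishes, and otherwise it tends to $1/2$ by the central limit theorem.\hfill$\blacksquare$

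\section{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}

Let $\bu\neq\zero$ be feasible and $\bb:=\Pp\bu$. Since $\bar\br=(c/N)\one+\bd$, feasibility reads $(c/N)\one^\top\bu=-\bd^\top\bb$. By Cauchy--Schwarz, and by~\eqref{eq:admissible} with Lemma~\ref{lem:matrix},
\[
|\one^\top\bu|\leq\frac N{|c|}\|\bd\|_2\|\bb\|_2,\qquad
\varphi(\bu)\geq\frac{1-\sigma_4}{\sqrt\theta}\sum_i\|\bmm_i\|_2\geq\frac{\sqrt2\,\rho\,(1-\sigma_4)}{\sqrt\theta}\|\bb\|_2.
\]
Dividing proves~\eqref{eq:taubound}.

For parameters as in the Claim, $d_0\leq\rho(1-\theta)(1-\sigma_4)/\sqrt\theta$. So~\eqref{eq:corrected} and~\eqref{eq:taubound} give $\tau\leq1/\sqrt2$. Also $1-\theta\geq0.676$ and $\sigma_m\leq\sigma_2\leq\theta$. By~\eqref{eq:logs}, the right-hand side of~\eqref{eq:samples} is at most
\[
\frac{36\pi\cdot2.2}{0.676^2\,(1-1/\sqrt2)^2}\cdot\frac{N\log N}{\rho^2\sigma_m^2}\log\frac4\delta\ \leq\ \frac{7000\,N\log N}{\rho^2\sigma_m^2}\log\frac4\delta,
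\]
and Theorem~\ref{thm:main}(a) applies.\hfill$\blacksquare$

\end{document}
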